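# On the information lost by wrapping a long-memory time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the Fisher information about a regression function in a Gaussian time series with the information that remains when the series is observed modulo $2\pi$. If the spectral density and its reciprocal lie in $L^p$ for some $p>1$, the effect of wrapping is bounded on both sides by that of adding white noise, uniformly in the sample size and the regressors. For smooth trends and errors integrated of order $d\in(0,1)$, the fraction of information retained tends to one if $d<1/2$ and to zero if $d>1/2$. At $d=1/2$ the circular autocorrelation decays like $k^{-\beta^2}$, and there is a sharp threshold. If $\beta^2<1$, a positive fraction survives any amount of additional white noise. If $\beta^2>1$, none survives once this noise is strong enough, and for $\beta^2>3/2$ no additional noise is needed. Thus, for $0<d<1$ and apart from the borderline case $\beta^2=1$, information survives at every noise level exactly when the circular series has long memory.

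**Keywords** Circular time series · Wrapped Gaussian process · Long-range dependence · Fisher information · Phase transition · Minimax rate

## 1 Introduction

A common way to model dependent directions is to wrap a Gaussian process around the circle (Breckling 1989; Fisher and Lee 1994; Jona-Lasinio et al. 2012). Beran and Ghosh (2020) construct circular series with long memory by Gaussian subordination. Beran, Steffens and Ghosh (2022) study kernel estimation in the model

$$\vartheta_t=[\mu(\psi_t)+Z_t]\bmod 2\pi, \tag{1}$$

where $Z_t$ is a Gaussian long-memory process. The limit law in their Theorem 2 is that of the sample mean of the unwrapped errors. This raises the question of when linear long-memory theory carries over to the circle. The answer depends on how much information is lost with the winding numbers, and it cannot be read off from a particular estimator. For a single wrapped normal observation the loss is strictly positive (see e.g. Jang et al. 2026). For a long-memory series the likelihood is a sum over all sequences of winding numbers, and it has no Markov structure.

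Related questions have been studied in probability theory. Garban and Sepúlveda (2020) show that the planar Gaussian free field can be recovered from its wrapped values when its variance is small, but not when it is large. They do not locate the transition. Aru and Junnila (2021) prove a continuum recovery theorem in dimensions two and higher. Garban (2023) shows that certain fractional Gaussian chains keep their scaling limit when conditioned to be integer valued, provided the temperature is high enough. Chalhoub et al. (2026) treat a disordered version of these chains. For Markov processes on trees, Janson and Mossel (2004) determine when information survives arbitrarily strong observation noise.

In this paper we determine how much of the information about a smooth trend survives wrapping when $Z_t$ is integrated of order $d$. Model (1) has $0<d<1/2$, with Hurst parameter $H=d+1/2$. We also allow $d\ge1/2$, because the wrapped series is then still stationary. At $d=1/2$ its autocorrelation decays like $k^{-\beta^2}$, where $\beta^2$ is proportional to the amplitude of the spectral pole. For $0<d<1$ the results are as follows.

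| Errors | Circular autocorrelation | Fraction of information retained |
|---|---|---|
| $0<d<1/2$ | not summable | tends to 1 |
| $d=1/2$, $\beta^2<1$ | not summable | bounded away from 0, however much white noise is added |
| $d=1/2$, $1<\beta^2\le3/2$ | summable | tends to 0 if enough white noise is added |
| $d=1/2$, $\beta^2>3/2$ | summable | tends to 0 |
| $1/2<d<1$ | summable | of exact order $n^{2d-2}$ |

The main result is the threshold $\beta^2=1$. It shows that circular long memory, although defined by pairs of observations, decides what the full likelihood can achieve in strong noise.

Section 2 contains the definitions and Sect. 3 the main results. Section 4 gives consequences for model (1) and for minimax rates. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Definitions

### 2.1 Definition of the model

Let $d>-1/2$, and write $d=q+\delta$ with $q\in\{0,1,2,\dots\}$ and $-1/2\le\delta<1/2$. Set $\Delta Z_t=Z_t-Z_{t-1}$. We use the following assumptions.

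- (A1) The sequence $\xi_t=\Delta^qZ_t$ is centred, stationary and Gaussian, with autocovariances $\gamma(k)=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$, where
$$f(\lambda)=|1-e^{i\lambda}|^{-2\delta}f_*(\lambda).$$
The even function $f_*$ is bounded away from $0$ and $\infty$, and $f_*(\lambda)=f_*(0)+O(|\lambda|^\alpha)$ for some $\alpha>0$.
- (A2) If $q\ge1$, then modulo $2\pi$ the initial values $Z_0,\dots,Z_{q-1}$ are independent, uniform, and independent of $\xi$.

These assumptions cover Gaussian fractional ARIMA processes. They make $Z_t\bmod2\pi$ strictly stationary for every $d$. We observe

$$\vartheta_t=[\mu_t+\tau a_t+Z_t]\bmod2\pi\qquad(t=0,\dots,n). \tag{2}$$

Here $(\mu_t)$ is a given regression function, $a=(a_t)$ is the direction in which it is perturbed, and $\tau$ is a real parameter.

As in Beran et al. (2022), let $\rho$ be the circular autocorrelation of Jammalamadaka and Sarma (1988). For our errors,

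$$\rho(k)=\frac{E[\sin Z_0\sin Z_k]}{E[\sin^2Z_0]}.$$

We speak of *circular long memory* if $\sum|\rho(k)|=\infty$.

**Remark 1** If $0<d<1/2$, then $\rho(k)=\sinh\gamma(k)/\sinh\gamma(0)$. This is not absolutely summable, because $f$ is unbounded. If $q=1$, put $f_Z=f/|1-e^{i\lambda}|^2$. Then

$$\rho(k)=e^{-V(k)},\qquad V(k)=\tfrac12\operatorname{var}(Z_k-Z_0)=\int_{-\pi}^{\pi}(1-\cos k\lambda)f_Z(\lambda)\,d\lambda.$$

For $1/2<d<1$ we have $V(k)\asymp k^{2d-1}$, so $\rho$ is summable. For $d=1/2$ define

$$\beta^2=2f_*(0).$$

The function $f_Z(\lambda)-\beta^2/(2|\lambda|)$ is integrable. The Riemann–Lebesgue lemma therefore gives

$$\rho(k)\sim c_\rho k^{-\beta^2}\qquad(k\to\infty) \tag{3}$$

with $c_\rho>0$. In this case circular long memory means $\beta^2\le1$.

### 2.2 Information on the line and on the circle

Let $\xi=(\xi_q,\dots,\xi_n)^T$ have covariance matrix $\Sigma_n$, and let $b=(\Delta^qa_t)_{t=q}^n$. If the $q$th differences of the data were observed without wrapping, the score and the Fisher information for $\tau$ would be

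$$S_n(a)=b^T\Sigma_n^{-1}\xi,\qquad \mathcal I_n(a)=b^T\Sigma_n^{-1}b.$$

By (A2), the wrapped $q$th differences are sufficient in (2). Write $\Pi$ for conditional expectation given $\xi\bmod2\pi$. The Fisher information in (2) is

$$\mathcal J_n(a)=E[\Pi S_n(a)]^2=\sup_F\frac{(E[F(\xi)S_n(a)])^2}{E F(\xi)^2}, \tag{4}$$

where $F$ ranges over nonzero real trigonometric polynomials. The expectation in the numerator equals $\frac{d}{d\tau}EF(\xi+\tau b)$ at $\tau=0$.

The information $\mathcal J_n$ depends on neither $(\mu_t)$ nor $\tau$. Hence the laws $P_\tau$ of the data satisfy

$$\|P_\tau-P_0\|_{TV}\le\tfrac12|\tau|\sqrt{\mathcal J_n(a)}. \tag{5}$$

**Definition 1** A *smooth trend* is a function $m\in C^\infty[0,1]$ with $m^{(q)}\not\equiv0$. For $a_t=m(t/n)$ we write $\mathcal I_n(m)$ and $\mathcal J_n(m)$. The fraction of information retained is

$$e_n(m)=\mathcal J_n(m)/\mathcal I_n(m)\in[0,1].$$

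For $d>0$ and $\sigma\ge0$, the fraction $e_n(m,\sigma)$ is defined in the same way for the errors $Z_t+\sigma\varepsilon_t$, where the $\varepsilon_t$ are iid standard normal and independent of $Z$.

**Remark 2** The errors $Z_t+\sigma\varepsilon_t$ again satisfy (A1) and (A2), with the same $d$ and $f_*(0)$. By (5), if $e_n\to0$, then alternatives $\tau\asymp\mathcal I_n^{-1/2}$ cannot be detected by any test based on the angles. On the line they are detected with nontrivial power.

## 3 Asymptotic results

The first result holds for all regressors and sample sizes, and it does not need the form of $f$ in (A1).

**Theorem 1** *Suppose that (A2) holds and that $\Delta^qZ_t$ is a centred stationary Gaussian sequence whose spectral density satisfies $f,1/f\in L^p$ for some $p>1$. Then there is a constant $C$, depending only on $f$, such that for all $n\ge q$ and all $a$,*

$$b^T(\Sigma_n+CI)^{-1}b\;\le\;\mathcal J_n(a)\;\le\;b^T(\Sigma_n+C^{-1}I)^{-1}b. \tag{6}$$

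White noise is negligible next to a spectral pole, but it fills in a spectral zero. This has the following consequence.

**Corollary 1** *Suppose that (A1) and (A2) hold, and let $m$ be a smooth trend.*

(i) *If $0<\delta<1/2$, then $e_n(m)\to1$.*

(ii) *If $\delta=0$, then $0<\liminf e_n(m)\le\limsup e_n(m)<1$.*

(iii) *If $-1/2<\delta<0$, then $e_n(m)\asymp n^{2\delta}$.*

**Remark 3** Part (i) holds however large the error variance is, and part (iii) however small it is. As $d$ increases, full and vanishing efficiency alternate with period one. In case (iii), $\mathcal J_n(m)\asymp n^{1-2q}$, so wrapping in effect rounds $d$ up to the next integer.

At $d=1/2$, the boundary of the range in model (1), Theorem 1 does not apply and the variance matters.

**Theorem 2** *Suppose that (A1) and (A2) hold with $d=1/2$, and let $m$ be a smooth trend.*

(i) *If $\beta^2<1$, then $\inf_{\sigma\ge0}\liminf_{n\to\infty}e_n(m,\sigma)>0$.*

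(ii) *If $\beta^2>1$, there is a finite $\sigma_0$, depending only on $f_*$, such that $e_n(m,\sigma)\to0$ for every $\sigma\ge\sigma_0$.*

(iii) *If $\beta^2>3/2$, then $e_n(m,\sigma)\to0$ for every $\sigma\ge0$.*

Together with Corollary 1 and Remarks 1 and 2, this gives a characterization of circular long memory.

**Corollary 2** *Suppose that (A1) and (A2) hold with $0<d<1$, and that $\beta^2\ne1$ if $d=1/2$. For every smooth trend $m$, the following are equivalent:*

(i) *The wrapped errors have circular long memory.*

(ii) *$\liminf_n e_n(m,\sigma)>0$ for every $\sigma\ge0$.*

**Example 1** Let $Z_t$ be a fractional ARIMA$(0,1/2,0)$ process with innovation variance $v$. Then $\beta^2=v/\pi$. For $v<\pi$, a positive fraction of the information survives all measurement noise. For $v>\pi$, a finite amount of such noise destroys it. For $v>3\pi/2$, wrapping alone does so.

## 4 Consequences for nonparametric regression

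In model (1), wrapping affects a rotation of $\mu$ and a change of its shape differently.

**Corollary 3** *In (1), let $Z_t$ satisfy (A1) with $0<d<1/2$, and let $\psi_t$ be stationary, ergodic and independent of $Z$. Perturb $\mu$ in the direction of a bounded measurable function $h$, so that $a_t=h(\psi_t)$, and condition on the design.*

(i) *If $h\equiv1$, then $\mathcal J_n(a)/\mathcal I_n(a)\to1$.*

(ii) *If $P(h(\psi_1)\ne h(\psi_0))>0$, then almost surely all limit points of $\mathcal J_n(a)/\mathcal I_n(a)$ lie in $(0,1)$.*

For a fixed design, Theorem 1 gives the minimax rate. Let $\mathcal C(s,L)$ be the set of real functions on $[0,1]$ whose Hölder norm of order $s>0$ is at most $L$. Let dist denote arc length.

**Corollary 4** *Let $\vartheta_t=[\mu(t/n)+Z_t]\bmod2\pi$, where (A1) holds with $|d|<1/2$. Put $d_+=\max(d,0)$. Then, for $0<x_0<1$,*

$$\inf_{\hat\mu}\sup_{\mu\in\mathcal C(s,L)}E\,\mathrm{dist}(\hat\mu,\mu(x_0))\asymp n^{-s(1-2d_+)/(2s+1-2d_+)}.$$

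**Remark 4** On the line the optimal rate has $d$ in place of $d_+$ (Hall and Hart 1990; Feng and Beran 2013). So the slow rates under long memory carry over to the circle, while the fast rates under antipersistence cannot be attained by any circular estimator.

## 5 Final remarks

The threshold in Theorem 2 is sharp for survival at every noise level. We have not shown that it is sharp at each fixed noise level. In particular, the case $1<\beta^2\le3/2$ without added noise remains open. We conjecture that $e_n\to0$ there as well. The borderline case $\beta^2=1$, the value of $\lim e_n$ for $\beta^2<1$, and half-integer orders above $1/2$ are not treated.

## Appendix: proofs

Constants $c,C>0$ may change from line to line. For a sequence $v$, we write $|v|$ for its Euclidean norm and put $\hat v(\lambda)=\sum v_te^{it\lambda}$. For a centred, possibly complex, Gaussian variable $X$, put $\mathcal E(X)=\exp(X-\frac12EX^2)$. We repeatedly use the Cameron–Martin formula: for real $X$, weighting by $\mathcal E(X)$ shifts each jointly Gaussian variable by its covariance with $X$.

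### A.1 Proofs of Theorem 1 and its corollaries

**Lemma 1** *Assume (A1).*

(i) *We have $\mathcal I_n(a)\le Cn|b|^2$. Moreover, for every square summable extension of $b$ to $\mathbb Z$,*

$$\mathcal I_n(a)\le\frac1{4\pi^2}\int_{-\pi}^{\pi}\frac{|\hat b|^2}{f}. \tag{7}$$

(ii) *For a smooth trend, $\mathcal I_n(m)\asymp n^{1-2d}$. If $|\delta|<1/2$, then $f_*(0)n^{2d-1}\mathcal I_n(m)$ has a limit that depends only on $m$ and $d$.*

*Proof* We start from

$$\mathcal I_n(a)=\max_v\frac{(v^Tb)^2}{\int|\hat v|^2f}. \tag{8}$$

Parseval's identity and the Cauchy–Schwarz inequality give (7). Since $|\hat v|^2\le(n+1)|v|^2$, more than half of $\int|\hat v|^2$ comes from $|\lambda|>1/(n+1)$, where $f\ge c/n$. This proves (i).

By (i), replacing $n^qb_t$ by $m^{(q)}(t/n)$ changes $n^q\sqrt{\mathcal I_n}$ by $O(1)$. This is negligible compared with $n^{1/2-\delta}$.

Let $|\delta|<1/2$ and $\mathcal H=L^2(\mathbb R,|\omega|^{-2\delta}d\omega)$. Take $g\in C_c^\infty(0,1)$, and take $u\in C_c^\infty(\mathbb R)$ equal to $m^{(q)}$ on $[0,1]$. Put $Tu=|\omega|^{2\delta}\hat u$, where the hat now denotes the Fourier integral. Use $v_t=g(t/n)$ in (8) and the extension $u(t/n)$ in (7), and substitute $\lambda=\omega/n$. By summation by parts, the Fourier sums divided by $n$ are $O((1+\omega^2)^{-1})$. Dominated convergence shows that all limit points of $4\pi^2f_*(0)n^{2d-1}\mathcal I_n(m)$ lie between

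$$\langle\hat g,Tu\rangle_{\mathcal H}^2/\|\hat g\|_{\mathcal H}^2\qquad\text{and}\qquad\|Tu\|_{\mathcal H}^2.$$

Let $\mathcal G$ be the closed span of the functions $\hat g$. It is orthogonal to $Tu_1$ for every $u_1\in C_c^\infty(\mathbb R\setminus[0,1])$. Conversely, an element of $\mathcal H$ orthogonal to all such $Tu_1$ is the Fourier transform of a distribution supported in $[0,1]$. Contracting this distribution towards $1/2$ and mollifying shows that the element lies in $\mathcal G$.

Hence both bounds can be made arbitrarily close to the squared norm of the projection of $Tu$ on $\mathcal G$. This norm is positive, since $\langle\hat g,Tu\rangle_{\mathcal H}=2\pi\int gm^{(q)}$. For $\delta=-1/2$, the same choice of $v$ in (8) gives the lower bound, and (i) gives the upper bound. □

*Proof (of Theorem 1)* We remove low order Hermite terms, in the spirit of Taqqu (1975), first for $\xi$ and then for its dual process.

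Since $1/f$ is integrable, filtering $\xi$ with transfer function $1/(2\pi f)$ gives a stationary Gaussian sequence $\xi_t^*$ with $E[\xi_s^*\xi_t]=1\{s=t\}$. By the Hausdorff–Young inequality, the autocovariances of both $\xi$ and $\xi^*$ lie in $\ell^N$ for some integer $N\ge2$. Choose real numbers $c_0,\dots,c_N$ with

$$\sum_{j=0}^Nc_jj^r=1\{r=1\}\qquad(0\le r\le N).$$

For $X=\xi$ or $X=\xi^*$, and complex $z\ne0$, define

$$R_t=z^{-1}\sum_jc_j\,\mathcal E(jzX_t)-X_t.$$

The Hermite expansion of $R_t$ contains only degrees above $N$. So $R_t$ is uncorrelated with every linear functional of the process, and $|ER_s\bar R_t|\le C|EX_sX_t|^N$. It follows that

$$E\Big|\sum v_tR_t\Big|^2\le C|v|^2. \tag{9}$$

For the lower bound take $X=\xi$ and $z=i$. Then $F=\operatorname{Re}\sum v_t(\xi_t+R_t)$ is a trigonometric polynomial, with $E[FS_n]=v^Tb$ and $EF^2\le v^T(\Sigma_n+CI)v$. Insert $F$ in (4) and maximize over $v$.

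For the upper bound take $X=\xi^*$ and $z=2\pi$. Weighting by $\mathcal E(2\pi j\xi_t^*)$ adds $2\pi j$ to $\xi_t$ and leaves the wrapped data unchanged. Hence $\Pi\mathcal E(2\pi j\xi_t^*)=1$. Since $\sum c_j=0$, this gives $\Pi(\xi_t^*+R_t)=0$.

For $v=(v_q,\dots,v_n)^T$, the conditional expectation of $\sum v_t\xi_t^*$ given $\xi_q,\dots,\xi_n$ is $v^T\Sigma_n^{-1}\xi$. Therefore

$$\Pi S_n(a)=\Pi\Big[(b-v)^T\Sigma_n^{-1}\xi-\sum v_tR_t\Big].$$

The two terms in brackets are uncorrelated, so (9) yields

$$\mathcal J_n(a)\le(b-v)^T\Sigma_n^{-1}(b-v)+C|v|^2.$$

The minimum over $v$ is the upper bound in (6). □

*Proof (of Corollary 1)* Theorem 1 applies because $|\delta|<1/2$. If $\delta>0$, then $f+C/(2\pi)$ satisfies (A1) with the same $f_*(0)$. By Lemma 1, the lower bound in (6) is then asymptotic to $\mathcal I_n(m)$.

If $\delta=0$, the eigenvalues of $\Sigma_n$ are bounded away from $0$ and $\infty$, and (ii) follows from (6). If $\delta<0$, they are bounded above. Then $\mathcal J_n(m)\asymp|b|^2\asymp n^{1-2q}$, while $\mathcal I_n(m)\asymp n^{1-2d}$. □

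*Proof (of Corollary 3)* Part (i) is Corollary 1 with $m\equiv1$.

For (ii), note that $\Sigma_n\ge cI$. Thus $\mathcal I_n\le Cn$, and (6) gives $\mathcal J_n\ge c\,\mathcal I_n$. With $v=\Sigma_n^{-1}a$, the upper bound in (6) gives $\mathcal I_n-\mathcal J_n\ge c|v|^2$. On $\{0,\dots,n\}$ we have $a=\gamma*v$, and $|1-e^{i\lambda}|f(\lambda)$ is bounded. Hence $\sum_{t=1}^n(\Delta a_t)^2\le C|v|^2$. By the ergodic theorem, the left side grows linearly in $n$. □

*Proof (of Corollary 4)* Let $h=n^{-(1-2d_+)/(2s+1-2d_+)}$, so that $h^{2s}(nh)^{1-2d_+}=1$.

For the lower bound, compare $\mu=0$ with $\mu=\epsilon h^s\phi((\cdot-x_0)/h)$, where $\phi$ is a smooth bump with $\phi(0)=1$. By (7) if $d\ge0$, and by (6) if $d<0$, the information in this direction is at most $C\epsilon^2$. For small $\epsilon$, (5) and the usual two-point argument give a risk of at least $ch^s$.

For the upper bound, use the argument of $\sum w_te^{i\vartheta_t}$, where the $w_t$ are local polynomial weights with bandwidth $h$. As an estimator of $e^{-\gamma(0)/2}e^{i\mu(x_0)}$, this sum has bias $O(h^s)$.

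The covariance matrix of $\ell$ consecutive values of $Z$ has norm $O(\ell^{2d_+})$, as is seen by splitting the spectral integral at $|\lambda|=1/\ell$. By Schur's inequality, its $r$th entrywise power has norm at most $\gamma(0)^{r-1}$ times as large. The covariances of $e^{iZ_t}$ are $e^{-\gamma(0)}(e^{\gamma(k)}-1)$, so their matrix also has norm $O(\ell^{2d_+})$. The variance of the sum is therefore $O((nh)^{2d_+-1})=O(h^{2s})$. □

### A.2 Proof of Theorem 2(i)

The statistic below is a discrete relative of the quadratic functionals of imaginary chaos used by Aru and Junnila (2021).

Choose disjoint closed intervals $A,B\subset[0,1]$ of positive length with $\min_Bm>\max_Am$. Absorb the added noise into $Z$. This changes only the constant $c_\rho$ in (3). Let

$$F=\sum_{s\in nA,\;t\in nB}\sin(Z_t-Z_s).$$

For large $n$,

$$E[FS_n]=\sum_{s,t}\rho(t-s)\{m(t/n)-m(s/n)\}\ge c\,c_\rho n^{2-\beta^2}.$$

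Bounding $F^2$ by $|\sum e^{i(Z_t-Z_s)}|^2$ and using $\beta^2<1$, we also have, for large $n$,

$$EF^2\le\sum_{s,s',t,t'}\frac{\rho(t-s)\rho(t'-s')}{\rho(t-s')\rho(t'-s)}\,\rho(s-s')\rho(t-t')\le C\,c_\rho^2n^{4-2\beta^2}.$$

Here $c$ and $C$ depend only on $m$, $A$, $B$ and $\beta$. The factor $c_\rho$ cancels in (4), so $\liminf\mathcal J_n(m)$ has a positive lower bound that is free of $\sigma$. Finally, $\mathcal I_n(m)$ is bounded in $n$ and decreases in $\sigma$. □

### A.3 Proof of Theorem 2(ii)

We show that strong noise leaves at most a sparse set of exact observations, and that this set becomes sparser from one scale to the next. The tool is a comparison of weak observations with rare exact ones. The comparison is due to Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). Its link with Hellinger distance is in Ordentlich and Polyanskiy (2022). We include a proof of the version we need.

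For a fixed square integrable variable $B$, write $\mathcal Q(W)=E(E[B\mid W])^2$.

**Lemma 2** *Suppose that, given $(B,X,W)$, the variable $Y$ has density $\ell_X$. Suppose also that $\int(\sqrt{\ell_x}-\sqrt{\ell_{x'}})^2\le\kappa/4$ for all possible values $x,x'$ of $X$, where $\kappa\le1$. Then*

$$\mathcal Q(W,Y)\le(1-\kappa)\mathcal Q(W)+\kappa\,\mathcal Q(W,X).$$

*Proof* Work conditionally on $W$. Let $g=E[B\mid W,X]-E[B\mid W]$, $\bar\ell=E\ell_X$ and $r=E\sqrt{\ell_X}$. Since $Eg=0$ and $r^2\le\bar\ell$,

$$(E[g\ell_X])^2=\big(E[g(\sqrt{\ell_X}-r)(\sqrt{\ell_X}+r)]\big)^2\le4\bar\ell\,E[g^2(\sqrt{\ell_X}-r)^2].$$

Divide by $\bar\ell$ and integrate. By Jensen's inequality, $\int(\sqrt{\ell_x}-r)^2\le\kappa/4$. Hence $E(E[g\mid Y])^2\le\kappa Eg^2$. Averaging over $W$ gives the claim. □

Thus $\mathcal Q$ does not decrease if $Y$ is replaced by an independent coin that reveals $X$ with probability $\kappa$.

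*Step 1: a multiscale component of $Z$.* We use a piecewise linear version of the cone construction of Bacry and Muzy (2003). Fix $1<\beta_0<\beta_1<\beta$, and an integer $D\ge10$ with $\beta_0^2(1+8/\sqrt D)\le\beta_1^2$. Let $K=DM$, where the integer $M$ is chosen in Step 4.

For each level $j\ge0$ and each interval $I$ of integers with $1\le|I|\le M$, take independent variables $\omega_{j,I}\sim N(0,\beta_0^2/|I|^2)$. Call the point $kK^j$ *node $k$ of level $j$*. Define $\zeta_j$ at these nodes by

$$\zeta_j(kK^j)=\sum_{I\ni k}\omega_{j,I},$$

and interpolate linearly. The sequence of node values has spectral density

$$g(\lambda)=\frac{\beta_0^2}{2\pi}\sum_{l=1}^M\frac{1-\cos l\lambda}{l^2(1-\cos\lambda)}.$$

Put $\Lambda(\lambda)=2(1-\cos\lambda)/\lambda^2$. The linear interpolant of $k\mapsto e^{ik\lambda}$ is $\sum_r\Lambda(\lambda+2\pi r)e^{i(\lambda+2\pi r)x}$, and the weights in this sum add up to one. For finitely supported $v$, Jensen's inequality therefore gives

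$$\operatorname{var}\sum_tv_t\zeta_j(t)\le\int_{\mathbb R}|\hat v(\lambda)|^2A(K^j\lambda)\frac{d\lambda}{|\lambda|},$$

where

$$A(\lambda)=|\lambda|\Lambda(\lambda)g(\lambda)=\frac{\beta_0^2}{\pi|\lambda|}\sum_{l=1}^M\frac{1-\cos l\lambda}{l^2}\le\beta_0^2\min\Big\{\frac12,\,M|\lambda|,\,\frac1{|\lambda|}\Big\}.$$

The last bound uses $\sum_{l\ge1}(1-\cos l\lambda)/l^2=\pi|\lambda|/2-\lambda^2/4$ for $|\lambda|\le2\pi$.

At most one $j$ has $K^j|\lambda|\in[\sqrt D/K,\sqrt D)$. Summing geometric series over the other levels gives $\sum_jA(K^j\lambda)\le\beta_1^2/2$. Now fold the integral onto $[-\pi,\pi]$. The total variance contributed by levels $j\ge j_0$ is at most the integral of $|\hat v|^2$ against

$$\min\Big\{\frac{\beta_1^2}{2|\lambda|},\frac{2\beta_0^2}{K^{j_0}\lambda^2}\Big\}+CK^{-j_0}.$$

Since $f_Z(\lambda)\sim\beta^2/(2|\lambda|)$ at zero and $\inf f_Z>0$, this function lies below $f_Z$ when $j_0$ is large. Fix such a $j_0$. For every $J>j_0$, the increments of $Z$ on $\{0,\dots,n\}$ then have the law of those of $\sum_{j_0\le j<J}\zeta_j$ plus an independent Gaussian vector.

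*Step 2: reduction to sparse observations.* Extend $m$ to a smooth function of compact support. Fix $\tau\in(0,1]$ and $\eta>0$ with $\eta\|m'\|_\infty\le1$. Define $J$ by $K^J\le\eta n<K^{J+1}$. Let $\tilde a$ be the linear interpolant of $m(\cdot/n)$ at the nodes of level $J$.

Let $B$ be a fair random sign, and let the trend be $1\{B=1\}\tau\tilde a$. The total variation distance between the two laws of the data is at most $\sqrt{\mathcal Q(\text{data})}$. We bound $\mathcal Q$ by revealing further variables, which can only increase it.

Given $\epsilon>0$, the wrapped $N(0,\sigma^2)$ density is at least $(1-\epsilon)/(2\pi)$ for all large $\sigma$. So each observation is, independently with probability $1-\epsilon$, replaced by a uniform angle. Call the remaining times *retained*. We reveal and subtract the noise at retained times, the independent Gaussian vector of Step 1, and the uniform initial rotation.

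Call $\omega_{j,I}$ *large* if $|\omega_{j,I}|>\beta_0\log K/|I|$. We also reveal and subtract all large coefficients. Let $\bar\zeta_j$ be $\zeta_j$ with these coefficients set to zero, and put

$$\phi_j=1\{B=1\}\tau\tilde a+\sum_{j\le i<J}\bar\zeta_i.$$

What remains is the observation of $\phi_{j_0}\bmod2\pi$ at the retained times.

The retained times, the indices of the large coefficients, and the coins used below form the *environment*. It is always observed, and it is independent of $B$. Given the environment, the remaining coefficients are independent truncated normal variables.

Between neighbouring nodes of level $i$, the function $\bar\zeta_i$ changes by at most $2\beta_0\log K\sum_{l\le M}1/l$. Hence, between neighbouring nodes of level $j<J$,

$$\phi_{j+1}\text{ changes by at most }CK^{-1}\log^2K. \tag{10}$$

For node $k$ of level $j$, define the triple

$$T_{j,k}\phi=\Big(\phi(kK^j)\bmod2\pi,\;\phi((k-1)K^j)-\phi(kK^j),\;\phi((k+1)K^j)-\phi(kK^j)\Big).$$

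The triple $T_{j,k}\phi_j$ determines $\phi_j$ on the window $[(k-1)K^j,(k+1)K^j]$, up to one additive multiple of $2\pi$.

We construct finite sets $\mathcal A_j$ of *active* nodes, determined by the environment. Let $\mathcal D_j$ consist of the environment and the triples $T_{j,k}\phi_j$ for $k\in\mathcal A_j$. Let $\mathcal A_{j_0}$ consist of the nodes nearest to retained times, with ties always broken to the left. Then $\mathcal Q(\text{data})\le\mathcal Q(\mathcal D_{j_0})$.

*Step 3: from one level to the next.* Join two nodes of $\mathcal A_j$ if their indices differ by at most $M+1$. A node joined to no other is *isolated*. The coefficients $\omega_{j,I}$ that enter its triple enter no other active triple.

Call an isolated node *damaged* if one of these coefficients is large. There are at most $K^2$ of them, so for large $K$ this has probability at most $K^{-2}$.

For an isolated undamaged node, $T_{j,k}\phi_j$ equals the input $X=T_{j,k}\phi_{j+1}$ plus noise. This noise is independent of $B$, $\phi_{j+1}$ and the other triples. Before truncation, it is the sum of

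$$\Big(\sum_{I\supset\{k-1,k,k+1\}}\omega_{j,I}\bmod2\pi,\;\;\omega_{j,\{k-1\}},\;\;\omega_{j,\{k+1\}}\Big)$$

and an independent remainder.

The three displayed coordinates are independent. The first is a wrapped normal variable with variance at least $\beta_0^2\log M-C$, so its density is $(1+O(M^{-\beta_0^2/2}))/(2\pi)$. The other two have variance $\beta_0^2$, and their inputs are bounded by (10). Truncation changes the law of the noise by at most $K^{-2}$ in total variation. Hence, for large $M$, Lemma 2 applies with

$$\kappa=C\big(M^{-\beta_0^2}+K^{-2}\log^4K\big), \tag{11}$$

where $C$ depends only on $\beta_0$.

Apply the lemma to the isolated undamaged nodes one at a time. Say that an active node *survives* if it is not isolated, or is damaged, or has a coin that reveals its input.

Split each cluster of two or more nodes into consecutive groups of two or three. Let each surviving isolated node form a group by itself. The *parent* of a group is the node of level $j+1$ nearest to its first member. Since $2M+3\le K/2$, the window of the parent contains the windows of all members of the group.

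Let $\mathcal A_{j+1}$ be the set of parents. The surviving observations are functions of $\mathcal D_{j+1}$ and $\bar\zeta_j$. Given the environment, $\bar\zeta_j$ is independent of $(B,\phi_{j+1})$. Therefore

$$\mathcal Q(\mathcal D_j)\le\mathcal Q(\mathcal D_{j+1}). \tag{12}$$

*Step 4: the active sets die out.* This is a sparseness argument of the kind used by Gács (2001). We claim that

$$P(\mathcal B\subset\mathcal A_j)\le p_j^{|\mathcal B|}\quad\text{for every finite set }\mathcal B\text{ of nodes}, \tag{13}$$

where

$$p_{j_0}=K^{j_0}\epsilon,\qquad p_{j+1}=K(\kappa+K^{-2})p_j+K^2p_j^2.$$

At level $j_0$ this follows from the independence of the retained times.

Suppose that (13) holds at level $j$. The set $\mathcal A_j$ does not depend on the coefficients or coins of level $j$. So, given $\mathcal A_j$, isolated nodes survive independently, each with probability at most $\kappa+K^{-2}$.

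Each node of $\mathcal A_{j+1}$ has one of two kinds of witness:

- a surviving isolated node, for which there are $K$ possible positions;
- the first two nodes of a larger group, for which there are at most $K^2$ possible positions.

Different parents have disjoint witnesses. A union bound over all choices of witnesses proves (13) at level $j+1$.

Since $\beta_0>1$ and $K=DM$, (11) allows us to fix $M$ with $K(\kappa+K^{-2})\le1/4$. This is where $\beta^2>1$ is used. Then fix $j_0$ as in Step 1. Finally, choose $\epsilon$, and with it $\sigma_0$, so that $K^2p_{j_0}\le1/4$. These choices depend only on $f_*$, and they give $p_{j+1}\le p_j/2$.

All nodes of $\mathcal A_J$ lie within distance $K^J$ of $[0,n]$. If $\mathcal A_J$ is empty, then $E[B\mid\mathcal D_J]=0$. By (12) and (13),

$$\mathcal Q(\text{data})\le P(\mathcal A_J\ne\emptyset)\le(K/\eta+3)\,p_J\to0\qquad(n\to\infty).$$

*Step 5: return to Fisher information.* Let $\tilde S=S_n(\tilde a)$, computed for the errors with added noise. By Lemma 1, its variance is bounded.

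The likelihood ratio of the wrapped data is $\Pi\mathcal E(\tau\tilde S)$. We have thus shown that $\|\Pi\mathcal E(\tau\tilde S)-1\|_1\to0$. Since $\|\mathcal E(\tau\tilde S)-1-\tau\tilde S\|_2\le C\tau^2$ and $\tau$ is arbitrary, $\|\Pi\tilde S\|_1\to0$. Fourth moments are bounded, so $\mathcal J_n(\tilde a)\to0$.

The increments of $m(t/n)-\tilde a_t$ are $O(\eta/n)$. By Lemma 1(i) and the triangle inequality, $\limsup\mathcal J_n(m)\le C\eta^2$. Let $\eta\to0$ and recall that $\mathcal I_n(m)\asymp1$. □

### A.4 Proof of Theorem 2(iii)

We write the numerator in (4) as a sum of residues, one for each observation. Complex translations of angles go back to McBryan and Spencer (1977). Rational observables of a similar kind appear in the discrete loop equations of Borodin et al. (2017).

By Remark 2 we may take $\sigma=0$. Put $\theta=1/\beta^2$. Since $\inf f_Z>0$, we can write $Z_t=X_t+\varepsilon_t$. Here $\varepsilon$ is nondegenerate Gaussian white noise, and $X$ is an independent process that satisfies (A1) and (A2) with the same $\beta$.

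In this subsection, $S(h)$ and $\|h\|^2$ denote $S_n(h)$ and $\mathcal I_n(h)$ for the process $X$. A *polynomial* is a finite sum $P(y)=\sum_kP_ke^{ik\cdot y}$ over $k\in\mathbb Z^{n+1}$ with $\sum k_t=0$. These are exactly the trigonometric polynomials in the increments of $y$.

*Step 1: a bound for complex shifts.* Suppose that $\nu\in\pi\mathbb Z^{n+1}$. Periodicity and the Cameron–Martin formula give

$$E|P(X)|^2=\tfrac12E|P(X+\nu+\nu)|^2+\tfrac12E|P(X+\nu-\nu)|^2=e^{-\|\nu\|^2/2}E\big[|P(X+\nu)|^2\cosh S(\nu)\big].$$

Hence $\|P(X+\nu)\|_2\le e^{\|\nu\|^2/4}\|P(X)\|_2$.

For real vectors $h$ and $u$, one checks on monomials that $EP(X+h+iu)=E[P(X+h)\mathcal E(iS(u))]$. Moreover, $|\mathcal E(iS(u))|=e^{\|u\|^2/2}$. Take $h=\nu+r$, and remove $r$ by the Cameron–Martin formula and the Cauchy–Schwarz inequality. This gives

$$|EP(X+\nu+r+iu)|\le\exp\big\{\tfrac12\|u\|^2+\tfrac12\|r\|^2+\tfrac14\|\nu\|^2\big\}\,\|P(X)\|_2. \tag{14}$$

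*Step 2: a rational function.* Fix $x_1>0$ and put $w=-x_1n$. Define

$$\Phi_P(z)=\sum_kP_k\,E[e^{ik\cdot X}]\prod_{t=0}^n\Big(\frac{t-w}{t-z}\Big)^{k_t}.$$

This function is rational and bounded at infinity, and its poles lie in $\{0,\dots,n\}$. We claim that, uniformly in $P$, in $s\in\{0,\dots,n\}$ and in $|z-s|=1/2$,

$$|\Phi_P(z)|\le n^{3\theta/4+o(1)}\|P(X)\|_2. \tag{15}$$

Call a vector *negligible* if it is the sum of a vector with Euclidean norm $O(1)$ and a vector with increments $O(1/n)$. Constant vectors are included. By Lemma 1(i), negligible vectors satisfy $\|\cdot\|=O(1)$.

We have $\Phi_P(z)=EP(X+\nu+r+iu)$ with

$$\nu_t=\pi1\{t<s\},\qquad r_t=O\big((1+|t-s|)^{-1}\big),\qquad u_t=\log|t-z|-\log(t-w).$$

In particular, $r$ is negligible.

Let $\chi_t=-\int_{1/n}^1e^{i(t-s)\lambda}\lambda^{-1}d\lambda$. For integers $l\ne0$,

$$\int_0^1\frac{1-e^{il\lambda}}{\lambda}\,d\lambda=\log|l|+\text{const}-\frac{i\pi}2\operatorname{sgn}l+O(1/|l|).$$

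The same integral over $(0,1/n)$ has increments of modulus at most $1/n$ in $l$. So $u-\operatorname{Re}\chi$ and $\nu-\operatorname{Im}\chi$ are negligible.

The Fourier series of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ have modulus $\pi/|\lambda|$ for $1/n<|\lambda|<1$, and they vanish elsewhere. Also $f_X(\lambda)\sim1/(2\theta|\lambda|)$ at zero. By (7), both sequences have information at most

$$\frac12\int_{1/n}^1\frac{d\lambda}{\lambda^2f_X(\lambda)}=(\theta+o(1))\log n.$$

The same bound follows for $\|u\|^2$ and $\|\nu\|^2$. Now (14) gives (15).

*Step 3: summing the residues.* Let $F$ be a real polynomial, and put $P(y)=EF(y+\varepsilon)$. Let $P^{(s)}$ be the part of $P$ with $k_s\ne0$. If $\varphi$ is the density of $\varepsilon_s\bmod2\pi$, then

$$P^{(s)}(y)=E\Big[F(y+\varepsilon)\Big(1-\frac1{2\pi\varphi(\varepsilon_s)}\Big)\Big].$$

As $s$ varies, the factors in round brackets are independent, centred and bounded. Bessel's inequality gives

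$$\sum_{s=0}^n\|P^{(s)}(X)\|_2^2\le C\|F(Z)\|_2^2. \tag{16}$$

The function $\Phi_P-\Phi_{P^{(s)}}$ has no pole at $s$, and the residues of $\Phi_P(z)/(z-w)^2$ sum to zero. Hence, for large $n$,

$$\Phi_P'(w)=-\sum_{s=0}^n\frac1{2\pi i}\oint_{|z-s|=1/2}\frac{\Phi_{P^{(s)}}(z)}{(z-w)^2}\,dz. \tag{17}$$

Let $a_t=1/(t/n+x_1)=n/(t-w)$. Direct differentiation shows that $\frac{d}{d\tau}EF(Z+\tau a)$ at $\tau=0$ equals $in\,\Phi_P'(w)$. By (15)–(17) and the Cauchy–Schwarz inequality, its modulus is at most

$$Cn^{-1}n^{3\theta/4+o(1)}\sqrt n\,\|F(Z)\|_2.$$

By (4), the wrapped process $Z$ therefore satisfies

$$\mathcal J_n(a)\le n^{3\theta/2-1+o(1)}.$$

The right side tends to zero when $\beta^2>3/2$.

It remains to pass to a general trend. The functions $(x+x_1)^{-2}$, $x_1>0$, span a dense subspace of $C[0,1]$. Indeed, expanding in $1/x_1$ shows that a measure annihilating all of them has zero moments. So $m$ can be approximated, uniformly in its derivative, by linear combinations $m_1$ of the functions $1/(x+x_1)$.

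The functional $\sqrt{\mathcal J_n}$ is a seminorm, so $\mathcal J_n(m_1)\to0$. By Lemma 1(i), $\mathcal J_n(m-m_1)\le C\|m'-m_1'\|_\infty^2$. Hence $\mathcal J_n(m)\to0$, while $\mathcal I_n(m)\asymp1$. □

## References

Abbe E, Boix-Adserà E (2020) An information-percolation bound for spin synchronization on general graphs. Ann Appl Probab 30:1066–1090

Aru J, Junnila J (2021) Reconstructing the base field from imaginary multiplicative chaos. Bull Lond Math Soc 53:861–870

Bacry E, Muzy JF (2003) Log-infinitely divisible multifractal processes. Commun Math Phys 236:449–475

Beran J, Ghosh S (2020) Estimating the mean direction of strongly dependent circular time series. J Time Ser Anal 41:210–228

Beran J, Steffens B, Ghosh S (2022) On nonparametric regression for bivariate circular long-memory time series. Stat Pap 63:29–52

Borodin A, Gorin V, Guionnet A (2017) Gaussian asymptotics of discrete β-ensembles. Publ Math IHÉS 125:1–78

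Breckling J (1989) The analysis of directional time series. Springer, Berlin

Chalhoub C, Dario P, Faipeur C, Le Ny A (2026) Delocalisation and scaling limit for the disordered long-range discrete Gaussian chain. arXiv:2609.18786

Feng Y, Beran J (2013) Optimal convergence rates in non-parametric regression with fractional time series errors. J Time Ser Anal 34:30–39

Fisher NI, Lee AJ (1994) Time series analysis of circular data. J R Stat Soc B 56:327–339

Gács P (2001) Reliable cellular automata with self-organization. J Stat Phys 103:45–267

Garban C (2023) Invisibility of the integers for the discrete Gaussian chain via a Caffarelli–Silvestre extension of the discrete fractional Laplacian. arXiv:2312.04536

Garban C, Sepúlveda A (2020) Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284

Hall P, Hart JD (1990) Nonparametric regression with long-range dependence. Stoch Process Appl 36:339–351

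Jammalamadaka SR, Sarma YR (1988) A correlation coefficient for angular variables. In: Matusita K (ed) Statistical theory and data analysis II. North Holland, pp 349–364

Jang HC, Lee J, Negera N, Plotnick K, Wang A (2026) Fisher geometry of circular wrapped normals: completion and curvature. arXiv:2610.37985

Janson S, Mossel E (2004) Robust reconstruction on trees is determined by the second eigenvalue. Ann Probab 32:2630–2649

Jona-Lasinio G, Gelfand A, Jona-Lasinio M (2012) Spatial analysis of wave direction data using wrapped Gaussian processes. Ann Appl Stat 6:1478–1498

McBryan OA, Spencer T (1977) On the decay of correlations in SO(n)-symmetric ferromagnets. Commun Math Phys 53:299–302

Ordentlich O, Polyanskiy Y (2022) Strong data processing constant is achieved by binary inputs. IEEE Trans Inf Theory 68:1480–1481

Polyanskiy Y, Wu Y (2020) Application of the information-percolation method to reconstruction problems on graphs. Math Stat Learn 2:1–24

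Taqqu MS (1975) Weak convergence to fractional Brownian motion and to the Rosenblatt process. Z Wahrscheinlichkeitstheorie Verw Geb 31:287–302
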